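# Deep Models Are Easier to Cache: Tight Approximation Thresholds for Edge Caching of Mixture-of-Experts

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mixture-of-Experts (MoE) models can be served from the network edge by caching their experts on storage-limited servers. Under Top-$K$ routing, several experts are requested together. The known guarantee for the resulting placement problem is $(1-\kappa)/2$, which vanishes as a curvature parameter $\kappa$ tends to one. However, co-activation never crosses a layer, and one layer of a deep model fills only a small part of a server. We determine what this structure is worth. Suppose that each layer takes at most an $\varepsilon$ fraction of each cache. As $\varepsilon\to0$, we obtain the ratio $1/2$ for $K=2$ and the ratio $1-\omega\approx0.4329$ for every fixed $K$, where $\omega=e^{-\omega}$. Neither ratio depends on the curvature or on the number of servers. By reductions from Unique Games, $1/2$ is optimal for $K=2$, and $1-\omega$ is the optimal constant over all $K$. Without a bound on the layer size, the problem contains Densest $k$-Subgraph.

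**Index Terms**—Mixture-of-experts, expert caching, edge inference, correlated rounding, hardness of approximation.

## I. Introduction

An MoE language model contains many expert networks, of which each token activates only $K$ per layer. Computation per token is therefore modest, but storage is not. In the SlimCaching framework of Chen, Chen and Huang [1], a device keeps a few experts and sends its hidden states to edge servers, or to the cloud, for the others. The task is to place experts on the servers so as to save as much latency as possible.

This task differs from content caching because experts are complements. Two experts on the same server share one upload. Moreover, the trip to the cloud is avoided only if every requested expert is cached. For $K\ge2$ the objective is thus neither submodular nor supermodular. The guarantee given in [1] is $(1-\kappa)/2$, where $\kappa$ is a supermodular curvature. For several servers with symmetric links, the analysis there places $\kappa$ in $(1/2,1)$, where this expression is below $1/4$.

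That analysis lets any expert complement any other. In an MoE model, however, complements lie in the same layer, and a model library has many layers. The library simulated in [1] spreads almost 4,000 experts over layers of at most a few dozen each. This leads to our question: *if each layer is small compared with a server, how much does co-activation cost in approximability?* Small layers do not make the problem trivial, since one layer may still have many experts and be spread over many servers.

Our contributions are as follows.

- We show that depth removes the dependence on curvature. With unrestricted layers, no constant ratio is achievable under the Exponential Time Hypothesis. With small layers, the problem reduces to rounding one layer at a time.
- We give rounding schemes with ratio $1/2$ for $K\le2$ and ratio $1-\omega$ for all $K$. The second combines a threshold shared by all experts with a two-phase Poisson process.
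- We prove that $1/2$ is optimal for $K=2$ and that $1-\omega$ is optimal as $K\to\infty$, however small the layers are.

Section II reviews related work, and Section III gives the model. Section IV formulates the problem and its relaxation. Sections V and VI present the algorithms and the hardness results, and Section VII concludes. The longer proofs are in the appendices.

## II. Related Works

*1) Expert caching:* The closest work is [1], whose model and objective we adopt. Its analysis builds on the curvature of Bai and Bilmes [2]. The layered structure of MoE models has been used for online paging with one cache [3]. Other recent work allocates GPUs to experts [4] or groups co-activated experts greedily [5]. These works address different objectives.

*2) Data placement:* For single-item requests, the ratio $1-1/e$ is classical [6], [7]. Correlated rounding in the style of Kleinberg and Tardos [8] has been used to co-locate objects [9] and to allocate complementary goods [10]. Ma [11] uses Poisson clocks to assign the items of an order to few warehouses. We borrow the shared Poisson process from this line of work. Those schemes choose one location per item. Here an expert may receive no copy or many copies, and one placement must serve all requests.

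*3) Contention resolution:* Part of our analysis selects a matching among randomly arriving pairs. Random-order selection achieves $(1-e^{-2})/2\approx0.4323$ [12], and the bound $0.474$ is obtained in [13]. We use the ideas of random priorities and attenuation from these works. Their results do not apply directly, because we must also handle larger sets and reserve storage for avoiding the cloud.

*4) Hardness:* One of our reductions adapts Feige's partition system [14]. The other uses many scales of which only one can be served efficiently, an idea familiar from unique coverage [15].

## III. System Model

### A. Expert Caching Model

Server $n\in\mathcal N$ has capacity $Q_n\ge0$. A server with $Q_n=0$ is only an access point. The experts of all models are partitioned into layers $\mathcal E_\ell$, and expert $i$ has size $b_i>0$. A placement $\mathbf X=(X_n)_{n\in\mathcal N}$ specifies the experts stored on each server. The cloud stores every expert.

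**Definition 1 (Granularity).** An instance has granularity $\varepsilon$ if $\sum_{i\in\mathcal E_\ell}b_i\le\varepsilon Q_n$ for every layer $\ell$ and every server with $Q_n>0$.

### B. Per-token Inference Latency

A *request* $q$ has a weight $p_q\ge0$ and consists of a user and a set $S$ of experts from one layer, with $1\le|S|\le K$. These are the activated experts that the user's device lacks. The requests are listed in the input.

Processing a nonempty set $T\subseteq S$ costs $a_n+c_n|T|$ at server $n$ and $A+B|T|$ at the cloud. The fixed terms cover forwarding and computation, and the linear terms cover returning the outputs. All four quantities are nonnegative and may depend on $q$. The costs of the contacted nodes add up, and each request takes its cheapest routing. The latency of the wireless access link does not depend on $\mathbf X$ and is omitted.

In [1], the cloud is slow enough to be the last resort. We formalize this by assuming throughout that
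$$w_n:=B-a_n-c_n\ge0. \tag{1}$$
Cheapest routing then agrees with the search order of [1] whenever edge computing latency is at most the inter-edge return latency. The links need not be symmetric or metric.

## IV. Problem Formulation and Characterization

### A. Problem Formulation

Let $f_q(\mathbf X)$ be the latency that request $q$ saves relative to using only the cloud. The expert caching problem is
$$\mathcal P1:\quad\max_{\mathbf X}\ F(\mathbf X)=\sum_qp_qf_q(\mathbf X)\quad\text{s.t.}\quad\sum_{i\in X_n}b_i\le Q_n\quad\forall n.$$
We denote its optimum by $\mathrm{OPT}$.

### B. Problem Characterization

**Proposition 1.** Let $v_n(T)=w_n|T|+a_n(|T|-1)^+$. Then
$$f_q(\mathbf X)=A\cdot\mathbb I\Big(S\subseteq\bigcup_nX_n\Big)+\max\sum_nv_n(T_n), \tag{2}$$
where the maximum is over disjoint sets $T_n\subseteq S\cap X_n$.

*Proof.* Moving a nonempty set $T$ from the cloud to server $n$ saves $(B-c_n)|T|-a_n=v_n(T)$. A further $A$ is saved if nothing is left for the cloud. Each $v_n$ is monotone by (1), so some maximizer covers all cached members of $S$. ∎

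We call the two terms of (2) the *cloud term* and the *edge term*. Each $v_n$ is superadditive. Hence, in lower bounds on the edge term, we may count several disjoint sets at the same server separately.

**Proposition 2.** Without a bound on the granularity, $\mathcal P1$ contains Densest $k$-Subgraph, even for $K=2$ and symmetric links. Under the Exponential Time Hypothesis, it therefore has no constant-ratio polynomial-time algorithm.

*Proof.* Take one layer whose unit-size experts are the vertices of a graph, one access point, and one further server of capacity $k$. Each edge is a request with $a_n=c_n=1$ and $A=B=2$. By (2), it saves $3$ if both endpoints are cached and $0$ otherwise. Manurangsi [16] rules out every constant ratio for Densest $k$-Subgraph under the hypothesis. ∎

In particular, symmetric links and negligible computing latency do not by themselves give the constant ratio stated in [1, Proposition 6]. The proof there also takes cloud links to be much slower than inter-edge links.

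We now relax $\mathcal P1$. Let $x_{n,i}\in[0,1]$ satisfy $\sum_ib_ix_{n,i}\le Q_n$. Each request has its own variables $y,z_{n,i}\ge0$, subject to
$$z_{n,i}\le x_{n,i},\qquad y\le\sum_nz_{n,i}\le1\qquad(i\in S). \tag{3}$$
Problem $\mathcal P2$ maximizes $\sum_qp_q\hat f_q$, where
$$\hat f_q=Ay+\sum_n\Big[(w_n+a_n)\sum_{i\in S}z_{n,i}-a_n\max_{i\in S}z_{n,i}\Big].$$
This is a linear program of polynomial size. By Proposition 1, its value is at least $\mathrm{OPT}$.

**Definition 2 (Rounding Scheme).** A $\gamma$-scheme maps a fractional placement $x$ of one layer to a random placement such that

- (S1) $\Pr[i\in X_n]\le x_{n,i}$ for all $n$ and $i$;
- (S2) $\mathbb E f_q(\mathbf X)\ge\gamma\hat f_q$ for every request on the layer and every $(y,z)$ satisfying (3).

**Proposition 3.** Let $0<\varepsilon<1$ and $\Delta=2\varepsilon+\sqrt{2\varepsilon\ln(K/\varepsilon)}$. On instances of granularity $\varepsilon$, a polynomial-time $\gamma$-scheme yields a randomized polynomial-time algorithm whose output is always feasible and satisfies $\mathbb EF(\mathbf X)\ge\gamma(1-\Delta)\,\mathrm{OPT}$.

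*Proof.* The layers are rounded independently, so the load of each server is concentrated. A request needs only $K$ servers to stay within capacity. See Appendix A. ∎

## V. Proposed Algorithms

It remains to round one layer. Let $\Xi=\mathcal N\times(0,1]$, with length measure $|\cdot|$, and call its elements *locations*. Table I lists the notation. The first two rows depend only on $x$, and the last two refer to a fixed request. Experts with $r_i=0$ are ignored.

**Table I: Notation for one layer**

| Notation | Definition |
|---|---|
| $R_i$ | $\{(n,\theta):\theta\le x_{n,i}\}$, the region of expert $i$ |
| $r_i$, $\bar r_i$ | The measure $\sum_nx_{n,i}$ of $R_i$, and $\min(r_i,1)$ |
| $Z_i$ | $\{(n,\theta):\theta\le z_{n,i}\}\subseteq R_i$, for $i\in S$ |
| $T(\xi)$ | $\{i\in S:\xi\in Z_i\}$, the *type* of location $\xi$ |

Write $v_\xi=v_n$ for $\xi=(n,\theta)$. Then
$$\hat f_q=Ay+\int_\Xi v_\xi(T(\xi))\,d\xi,\qquad y\le|Z_i|\le\bar r_i. \tag{4}$$

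Both schemes draw one unit-rate Poisson process on $\Xi\times(0,1]$, so each point has a location and a *time*. They also draw one uniform $U\in[0,1]$. The process and $U$ are shared by all experts of the layer. Each expert *keeps* some points located in its region and is stored on their servers. The process has $|\mathcal N|$ points in expectation, so both schemes are efficient. We ignore the negligible error from finite-precision arithmetic.

### A. Special Case: $K\le2$

**Algorithm 1.** For each expert $i$:

1. Let $t_i\in(0,1)$ solve $t+\frac{\bar r_i}{2r_i}e^{-r_it}=1$.
2. Keep all points in $R_i$ with time at most $t_i$.
3. If nothing was kept and $U\le\bar r_i/2$, keep a uniformly random location of $R_i$.

**Theorem 1.** For $K\le2$, Algorithm 1 is a $\frac12$-scheme. Hence $\mathcal P1$ has a randomized $\frac12(1-\Delta)$-approximation.

*Proof.* Step 3 secures half of the cloud term, and points in $Z_i\cap Z_j$ co-locate a requested pair. Appendix B gives the details. Proposition 3 then gives the approximation ratio. ∎

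### B. General Case: $K\ge1$

For larger $K$, the sets that share an expert compete for it. We handle this with two phases. Define
$$\omega=e^{-\omega}=0.567143\ldots,\qquad\alpha=1-\omega,\qquad\beta(r)=r(0.56+0.44r).$$
A point is *early* if its time is at most $\omega$, and *late* otherwise. Each point also carries an independent uniform *mark* in $[0,1]$.

Set $\sigma_i=1$ if $r_i\le1$. Otherwise define $\sigma_i$ by
$$e^{-\omega\sigma_ir_i}=1-e^{-r_i}/r_i. \tag{5}$$
Then $\sigma_i\le1$, because $e^{-\omega r_i}<\omega<1-1/e$.

**Algorithm 2.** For each expert $i$:

1. Keep all early points in $R_i$.
2. If none of them has mark at most $\sigma_i$, also keep all late points in $R_i$ with time at most $\omega+\alpha\beta(\bar r_i)$.
3. If nothing was kept and $U\le\alpha\bar r_i$, keep a uniformly random location of $R_i$.

**Theorem 2.** For every $K$, Algorithm 2 is a $(1-\omega)$-scheme. Hence $\mathcal P1$ has a randomized $(1-\omega)(1-\Delta)$-approximation.

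*Proof.* Step 3 secures an $\alpha$ fraction of the cloud term. The early points do the same for the terms $w_n|T|$, but may leave a deficit in the terms $a_n(|T|-1)^+$. The late points make up this deficit for every type. Appendix C gives the details. ∎

### C. Discussion of the Guarantees

**Remark 1 (Origin of the Constant).** The following intuition underlies both Algorithm 2 and the matching hardness result. To collect an $\alpha$ fraction of the cloud term, rarely cached experts must spend an $\alpha$ fraction of their storage appearing together. The remaining rate $1-\alpha$ hits a region of measure one with probability $1-e^{-(1-\alpha)}$. The two fractions are equal exactly when $\alpha=1-\omega$.

**Remark 2 (One Cache).** Suppose only server $n$ has positive capacity. By (4), taking $X_n=\{i:x_{n,i}\ge U\}$ is a $1$-scheme. The network that is hard in Proposition 2 therefore admits the ratio $1-\Delta$ when the layers are small.

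**Remark 3 (Finite Granularity).** At $\varepsilon=0.01$, the guarantee exceeds $0.32$ for $K=2$ and $0.26$ for $K=8$, whatever the curvature. The loss $\Delta$ has not been optimized, and the bounds are weak for much coarser instances.

## VI. Hardness Results

A *unique game* is a bipartite graph on $V\cup V'$ with a permutation $\pi$ of an alphabet $\Sigma$ on each edge. A labeling satisfies edge $(v,v')$ if $\pi$ maps the label of $v$ to the label of $v'$. The value of the game is the largest fraction of edges satisfied by a labeling. We use the following statement.

> **(UG)** For every $\eta\in(0,1/2)$, there are an alphabet $\Sigma$ and a polynomial-time reduction from 3SAT to unique games over $\Sigma$. Satisfiable formulas give value at least $1-\eta$ (the YES case), and all others give value at most $\eta$ (the NO case).

This is Khot's conjecture [17], and a proof is given in the preprint [18, Theorem 1.1]. We use it only in the next theorem.

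**Theorem 3.** Given (UG), the following hold for every $\delta>0$.

(a) For every $\varepsilon>0$, it is NP-hard to approximate $\mathcal P1$ within $\frac12+\delta$ on instances with $K=2$ and granularity $\varepsilon$.

(b) There is a $K$ such that, for every $\varepsilon>0$, it is NP-hard to approximate $\mathcal P1$ within $1-\omega+\delta$ on instances with this $K$ and granularity $\varepsilon$.

Both statements hold with equal expert sizes and zero computing latency.

*Proof.* In the YES case, the same copies earn both terms of (2). In the NO case, the cloud term can be earned only by storing many labels of one vertex, and such concentrated storage earns little of the edge term. See Appendix D. ∎

Thus the constants in Theorems 1 and 2 cannot be improved unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## VII. Concluding Remarks

When layers are small compared with servers, co-activation costs only a constant factor. The classical ratio $1-1/e$ for Top-1 routing becomes exactly $1/2$ for Top-2 routing and tends to $1-\omega$ as $K$ grows.

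Two questions remain. For each fixed $K\ge3$, we have only located the threshold in $[1-\omega,\frac12]$. Also, our hard instances use asymmetric links, so symmetric networks may allow better constants.

## Appendix A: Proof of Proposition 3

We may assume $\Delta<1$. Let $\delta=\Delta-\varepsilon$. Solve $\mathcal P2$ and apply the scheme independently to each layer. Discard the placement of each layer independently with probability $\delta$. Finally, empty every overfull server. Servers of capacity zero receive nothing, by (S1).

Fix a request. Condition on the placement of its layer and on that layer not being discarded. An optimal routing uses at most $K$ servers. Such a server $n$ is emptied only if the other layers load it by more than $(1-\varepsilon)Q_n$.

In units of $\varepsilon Q_n$, this load is a sum of independent $[0,1]$-valued variables with mean at most $\mu=(1-\delta)/\varepsilon$. With $t=(\delta-\varepsilon)/\varepsilon$, the Chernoff bound limits the probability of overflow to
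$$e^{-t^2/(2\mu+t)}\le e^{-(\delta-\varepsilon)^2/(2\varepsilon)}=\varepsilon/K.$$
The routing therefore survives with probability at least $1-\varepsilon$. The expected saving is at least $(1-\delta)(1-\varepsilon)\gamma\hat f_q\ge(1-\Delta)\gamma\hat f_q$. Summing over requests finishes the proof. ∎

## Appendix B: Proof of Theorem 1

*Marginals.* The left side of the equation for $t_i$ is increasing, is at most $1/2$ at $t=0$, and exceeds $1$ at $t=1$. So $t_i$ is well defined. The expected number of kept points is $r_it_i+\frac{\bar r_i}2e^{-r_it_i}=r_i$. Keeping a point does not depend on its location within $R_i$. The expected number kept on server $n$ is therefore $x_{n,i}$, which gives (S1).

*Cloud term.* If $U\le y/2$, every member of $S$ is stored.

*Edge term.* The inequality $e^{-x-x^2}\le1-x$ on $[0,\frac12]$, applied with $x=\bar r_i/2$, gives $t_i\ge\frac12+\frac{\bar r_i}4$.

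Let $S=\{i,j\}$ and $\mu=|Z_i\cap Z_j|$. If $S=\{i\}$, take $Z_j=\emptyset$. Define $h$ by $1-e^{-\mu h}=\mu/2$, with $h=0$ if $\mu=0$. The same inequality gives $h\le\frac12+\frac\mu4$, so both experts keep every point that appears in $Z_i\cap Z_j$ by time $h$.

If there is such a point, send both experts to the first one. This happens with probability $\mu/2$, and the location is uniform in $Z_i\cap Z_j$. We thus collect half of the integral in (4) over $Z_i\cap Z_j$.

Otherwise, send $i$ to its first kept point in $Z_i\setminus Z_j$, if there is one. This includes a location kept in step 3. Let $u=|Z_i\setminus Z_j|$. The conditional probability that such a point exists is at least
$$1-e^{-ut_i}+e^{-r_it_i}\frac{\bar r_i}2\frac u{r_i}=1-e^{-ut_i}+u(1-t_i)\ge1-e^{-u}\ge\frac u{1+u}.$$
This case has probability $1-\mu/2\ge(1+u)/2$. Hence $i$ is sent to a uniform location of $Z_i\setminus Z_j$ with probability at least $u/2$. The same argument applies to $j$, and (S2) follows from (4). ∎

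## Appendix C: Proof of Theorem 2

### 1) Marginals and the cloud term

As in Appendix B, (S1) holds if expert $i$ keeps at most $r=r_i$ points in expectation. For $r>1$, equation (5) shows that the expectation is
$$\omega r+\alpha r(1-e^{-r}/r)+\alpha e^{-r}=r.$$

For $r\le1$, put $d=\alpha r\beta(r)$. The expectation is $\omega r+\alpha re^{-\omega r}(\beta(r)+e^{-d})$, so we need $\beta(r)\le e^{\omega r}-e^{-d}$. We have
$$e^{\omega r}-1\ge0.5671r+0.1608r^2+0.0304r^3,$$
$$1-e^{-d}\ge d-d^2/2\ge0.2423r^2+0.1904r^3-0.0937r^3.$$
Therefore $e^{\omega r}-e^{-d}-\beta(r)\ge r(0.0071-0.0369r+0.1271r^2)$. The quadratic has negative discriminant, which proves (S1).

If $U\le\alpha y$, every member of $S$ is stored. The expected cloud term is thus at least $\alpha Ay$.

### 2) Fresh experts

We identify $Z_i$ with the set $Z_i\times[0,1]$ of location–mark pairs, and define
$$Y_i=Z_i\cup(R_i\times[0,\sigma_i]).$$
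Call $i\in S$ *fresh* if $Y_i$ contains no early point. A fresh expert passes the test in step 2. Let $\chi=0.943$ and define $\zeta$ by $e^{-\omega\zeta}=\chi$. We claim that
$$|Y_i|=r_i\ \text{ if }r_i\le1,\qquad|Y_i|\le1+\zeta\ \text{ if }r_i>1. \tag{6}$$

The first case is immediate. For $r=r_i>1$, we have $|Y_i|\le1+\sigma_i(r-1)$. Since $-\ln(1-x)\le x+0.7x^2$ on $[0,1/e]$, equation (5) gives
$$\omega\sigma_i(r-1)\le\frac{(r-1)e^{-r}}{r^2}+0.7\,\frac{(r-1)e^{-2r}}{r^3}.$$
The two terms are maximized at $r=\sqrt2$ and $r=\sqrt{3/2}$, respectively. Their sum is at most $0.0504+0.0074<-\ln\chi$, which proves (6).

### 3) A routing rule

The following rule is used only in the analysis. Set $\lambda=0.26$ and
$$\phi(x)=\int_0^1e^{-mx}dm,\qquad D(t)=\int_0^\omega e^{-s}(1-e^{-ts})\,ds.$$
For distinct $i,j\in S$, define
$$t_{ij}=(|Z_i\cup Z_j|-1)^+,\qquad\tau_{ij}=\frac{D(t_{ij})\,e^{\omega|Y_i\cup Y_j|}}{\phi(\lambda(\bar r_i+\bar r_j))}. \tag{7}$$
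A late point of type $\{i,j\}$ is a *candidate* if $i$ and $j$ are fresh and its time is at most $\omega+\tau_{ij}$. Points receive experts as follows.

- (R1) An early point receives every $i$ for which it is the first point in $Z_i$.
- (R2) A candidate receives both of its experts if its mark is smaller than that of every other candidate sharing an expert with it.
- (R3) A late point whose type has size at least three receives every $i$ in its type that is fresh, keeps the point, and has no other late point in $Z_i$.

No expert is assigned twice, since experts used in (R1) are not fresh and experts used in (R3) belong to no candidate. Lemma 1 below shows that both experts of a candidate keep it, so the routing is valid.

The function $D$ is increasing and concave. We will use the values
$$D(1)=\alpha^2/2=0.09368\ldots,\qquad D'(0)=\alpha-\omega^2=0.11120\ldots,$$
$$D'(1)=\tfrac14\big(1-(1+2\omega)\omega^2\big)=0.07837\ldots,$$
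$$\phi(\lambda)=0.8805\ldots,\qquad\phi(2\lambda)=0.7797\ldots.$$

**Lemma 1.** With $r=\min(\bar r_i,\bar r_j)$, we have $\tau_{ij}\le\alpha\beta(r)$.

*Proof.* Let
$$H(r)=\frac{D(r)e^{\omega r}}{r}\cdot\frac1{\omega\chi\,\phi(\lambda(1+r))}.$$
The first factor equals $\int_0^\omega\int_0^se^{-s}e^{r(\omega-s')}ds'\,ds$. Both it and $1/\phi(x)=x/(1-e^{-x})$ are positive, increasing and convex. Hence $H$ is convex. Moreover, $H(0)<0.237<0.56\alpha$ and $H(1)/\chi<0.421<\alpha$. It follows that $rH(r)\le\alpha\beta(r)$ on $[0,1]$.

Note that $t_{ij}\le r$ and $\bar r_i+\bar r_j\le1+r$. If $\min(r_i,r_j)\le1$, then (6) gives $\tau_{ij}\le rH(r)$. Otherwise $r=1$, and (6) gives $\tau_{ij}\le H(1)/\chi<\alpha$. ∎

**Lemma 2.** Given that $i$ and $j$ are fresh, the expected number $\Lambda$ of candidates containing $i$ or $j$ is at most $\lambda(\bar r_i+\bar r_j)$.

*Proof.* Let $\mu$ be the measure of the locations of type $\{i,j\}$. For $k\ne i,j$, let $g_k$ and $h_k$ be the measures for types $\{i,k\}$ and $\{j,k\}$. Put
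$$m_i=\bar r_i-\mu-\sum_kg_k\ge0,\qquad m_j=\bar r_j-\mu-\sum_kh_k\ge0.$$

Type $\{i,j\}$ contributes $\mu\tau_{ij}\le\alpha\mu\le2\lambda\mu$ to $\Lambda$. By (7), type $\{i,k\}$ contributes
$$g_k\tau_{ik}e^{-\omega|Y_k\setminus(Y_i\cup Y_j)|}\le g_k\frac{D(t_{ik})}{\phi(2\lambda)}e^{\omega(|Y_i|+|Y_k\cap Y_j|)}. \tag{8}$$

The set $Z_k$ avoids all locations of type $\{j,k'\}$ with $k'\ne k$, and these lie in $Y_j$. By (6), it follows that $|Z_k\cap Y_j|\le\zeta+h_k+m_j$. Also $|Y_k\setminus Z_k|\le1+\zeta-|Z_k|$. Therefore
$$|Y_i|+|Y_k\cap Y_j|\le1+3\zeta+(1-|Z_k|)+h_k+m_j.$$

Next, $D'(t)\ge D'(1)\ge0.8D(1)$ on $[0,1]$, so $D(t)e^{-\omega t}$ is increasing there. Since $t_{ik}\le|Z_k|-g_k$,
$$D(t_{ik})e^{\omega(1-|Z_k|)}\le D(1-g_k)\le D(1)(1-0.8g_k).$$
Finally, $e^{\omega x}\le1+0.8x$ on $[0,1]$, and
$$\frac{D(1)}{\phi(2\lambda)\,\omega\chi^3}<0.253<\lambda.$$
Together, these bounds show that (8) is at most $\lambda g_k(1-0.8g_k+0.8h_k+0.8m_j)$.

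Adding the symmetric bounds for the types $\{j,k\}$ gives
$$\frac\Lambda\lambda\le2\mu+\sum_k(g_k+h_k)-0.8\sum_k(g_k-h_k)^2+0.8\Big(m_j\sum_kg_k+m_i\sum_kh_k\Big).$$
Since $\sum_kg_k\le1$ and $\sum_kh_k\le1$, the right side is at most $2\mu+\sum_k(g_k+h_k)+m_i+m_j=\bar r_i+\bar r_j$. ∎

### 4) The edge term

Let $T'(\xi,s)$ be the set received by an extra point inserted at location $\xi$ and time $s$, with a uniform mark. By the Mecke formula [19], the expected value of our routing is at least
$$\int_\Xi\int_0^1\mathbb E\,v_\xi(T'(\xi,s))\,ds\,d\xi.$$
Fix $\xi$ with $T=T(\xi)\neq\emptyset$. By (4), it suffices to prove
$$\int_0^1\mathbb E|T'|\,ds\ge\alpha|T|,\qquad\int_0^1\mathbb E(|T'|-1)^+ds\ge\alpha(|T|-1). \tag{9}$$

Under (R1), an early point receives $i\in T$ with probability $e^{-|Z_i|s}\ge e^{-s}$. Since $\int_0^\omega e^{-s}ds=\alpha$, the first inequality holds. The second is trivial for $|T|=1$, which leaves two cases.

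*Case $T=\{i,j\}$.* Early times contribute
$$\int_0^\omega e^{-|Z_i\cup Z_j|s}ds\ge\alpha-D(t_{ij}).$$
At a time in $(\omega,\omega+\tau_{ij}]$, the inserted point is a candidate with probability $e^{-\omega|Y_i\cup Y_j|}$. Given the early points, the number of competing candidates is Poisson with some mean $L$. The inserted candidate then wins with probability $\phi(L)$.

The function $\phi$ is convex and decreasing. By Jensen's inequality and Lemma 2, late times contribute at least
$$\tau_{ij}\,e^{-\omega|Y_i\cup Y_j|}\,\phi(\lambda(\bar r_i+\bar r_j))=D(t_{ij}).$$
The total is at least $\alpha$.

*Case $|T|\ge3$.* Call three members of $T$ experts $1,2,3$, where expert $1$ has the smallest $r_i$ in $T$. Let $r=\bar r_1$. Using $(|T'|-1)^+\ge|T'|-1$, early times contribute at least $\alpha(|T|-1)-W(r)$, where
$$W(r)=\int_0^\omega(1-e^{-rs})\,ds.$$
The function $W(r)/r=\int_0^\omega\int_0^se^{-rs'}ds'\,ds$ is convex. Its values at $0$ and $1$ are $\omega^2/2<0.161$ and $\omega-\alpha<0.135$. Hence
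$$W(r)\le r(0.161-0.026r). \tag{10}$$

At a time in $(\omega,\omega+\alpha\beta(r)]$, rule (R3) gives the point expert $i$ with probability
$$P_i=e^{-\omega|Y_i|-\alpha|Z_i|}\ge\chi/e>0.3469.$$
Failing to receive $i$ is an increasing event of the Poisson process. Increasing events are positively correlated, by the Harris–FKG inequality [19]. So the probability of receiving none of the three experts is at least $\prod_{i\le3}(1-P_i)$, and
$$\mathbb E(|T'|-1)^+\ge\sum_{i\le3}P_i-1+\prod_{i\le3}(1-P_i)\ge0.12+0.573P_1.$$
The last step holds because the middle expression is nondecreasing in $P_2$ and $P_3$.

If $r_1>1$, late times contribute at least $\alpha(0.12+0.573\cdot0.3469)>0.137>W(1)$.

If $r_1\le1$, then $P_1=e^{-r}$. The power series of $(0.56-0.2r)e^r$ is $0.56+0.36r+0.08r^2$ followed by negative terms. Hence $\beta(r)e^{-r}\ge r(0.56-0.2r)$. Late times then contribute at least
$$\alpha r\big[0.12(0.56+0.44r)+0.573(0.56-0.2r)\big]\ge r(0.167-0.027r).$$
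By (10), this is at least $W(r)$. This proves (9) and the theorem. ∎

## Appendix D: Proof of Theorem 3

### 1) From one layer to a deep model

A *gadget* is one layer of unit-size experts, with $N$ servers and weighted requests but no capacities. Write $G(\mathbf X)$ for its objective and $|\mathbf X|$ for the total number of stored copies.

**Lemma 3.** Let $M$ be a positive integer and $G_1\ge0$. Suppose a gadget has the following properties.

- In the YES case, some $\mathbf X$ has $|\mathbf X|\le M$ and $G(\mathbf X)\ge G_{\rm yes}$.
- In the NO case, every $\mathbf X$ has $G(\mathbf X)\le G_0+G_1|\mathbf X|/M$.

Then, for every fixed $\varepsilon>0$, one can build in polynomial time an instance of granularity $\varepsilon$ whose NO upper bound and YES lower bound have ratio $(G_0+G_1)/G_{\rm yes}$.

*Proof.* For each of the $N$ cyclic shifts of the servers, take $J$ copies of the gadget as separate layers. Give each server capacity $JM$. A polynomially large $J$ gives granularity $\varepsilon$.

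In the YES case, the shifted placements load each server by $J|\mathbf X|\le JM$ and earn at least $JNG_{\rm yes}$. In the NO case, at most $JNM$ copies are stored in total. Summing the gadget bound over the layers gives at most $JN(G_0+G_1)$. ∎

All requests below have $w_n=0$ and $a_n\in\{0,1\}$, obtained by setting $B=1$ and $c_n=1-a_n$. To realize them in the network model of [1], give each request its own user and its own access point with these link latencies. Pad each request to size $K$ with dummy experts held on the device.

The zero capacities of the access points are not essential. Let the $J$ repetitions of a request share one user, and give each access point just enough capacity for granularity $\varepsilon$. The access points can then affect only a number of layers that is independent of $J$. Their contribution is negligible for polynomially large $J$.

### 2) Lists in unique games

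Replace each $v\in V$ by a number of copies proportional to its degree. A random edge now ends at a uniformly random copy. This preserves the value, makes the endpoint in $V$ uniform, and lets us assume that $|V|$ exceeds any given constant.

For a finite set $\Gamma$, call the elements of $V\times\Gamma$ *sites*. A *draw* first picks the endpoint $v'\in V'$ of a random edge. It then picks independent random edges $(v_j,v')$ at $v'$, with permutations $\pi_j$, and independent uniform $\nu_j\in\Gamma$. Each $u_j=(v_j,\nu_j)$ is a uniform site.

**Lemma 4.** In the NO case, give each site $u$ a list $L_u\subseteq\Sigma$, and let $I=|\pi_1L_{u_1}\cap\pi_2L_{u_2}|$. For all $C,k\ge1$,
$$\mathbb E\big[I\cdot\mathbb I(|L_{u_1}|,|L_{u_2}|\le C)\big]\le C^2\eta, \tag{11}$$
$$\mathbb EI\le\mathbb E\big[|L_u|\,\mathbb I(|L_u|>C)\big]+\mathbb E|L_u|/k+k^2C^2\eta. \tag{12}$$

*Proof.* Label $v$ by a random element of $L_{(v,\nu)}$, with $\nu$ random. Label $v'$ by drawing $(u_2,\pi_2)$ at $v'$ and taking a random element of $\pi_2L_{u_2}$. Empty lists give arbitrary labels. The expected satisfied fraction is at least $\mathbb E[I/(|L_{u_1}||L_{u_2}|)]$, with $0/0=0$. This fraction is at most $\eta$, which gives (11).

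For (12), consider three cases. If $|L_{u_1}|>C$, use $I\le|L_{u_1}|$. If $|L_{u_1}|\le C$ and $|L_{u_2}|>kC$, use $I\le|L_{u_2}|/k$. Otherwise, apply (11) with $kC$ in place of $C$. ∎

Suppose there is an expert $(u,l)$ for each site $u$ and label $l$. The *agreement requests* of the game are defined as follows. For each draw of two edges and each $d\in\Sigma$, request
$$S=\{(u_1,\pi_1^{-1}d),(u_2,\pi_2^{-1}d)\},$$
with all $a_n=0$ and with weight equal to the probability of the draw. Let $L_u$ be the set of labels $l$ for which $(u,l)$ is stored somewhere. These requests then earn exactly $A\,\mathbb EI$.

### 3) Proof of part (a)

*Construction.* Fix $k\ge2$. From one formula, build games $s=1,\ldots,k$ in turn, with alphabets $\Sigma_s$ and parameters
$$C_s=k\Big(1+\sum_{s'<s}|\Sigma_{s'}|\Big),\qquad\eta_s=\frac1{k^3C_s^2}.$$
The sites are the tuples $u\in V_1\times\cdots\times V_k$. For game $s$, the other coordinates play the role of $\Gamma$. The experts are the triples $(u,s,l)$ with $l\in\Sigma_s$. The servers are the tuples $\mathbf l\in\Sigma_1\times\cdots\times\Sigma_k$.

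Include the agreement requests of every game, with $A=1$. In addition, for each site $u$, server $\mathbf l$ and pair $s<s'$, include a *co-location request*
$$S=\{(u,s,l_s),(u,s',l_{s'})\}.$$
It has $A=0$, and $a_n=1$ only for $n=\mathbf l$. Its weight is $2/(k-1)$ divided by the number of sites. Let $M$ be $k$ times the number of sites.

*YES case.* Fix good labelings of all the games. If site $u$ has labels $\mathbf l$, store its $k$ experts $(u,s,l_s)$ on server $\mathbf l$. This uses $M$ copies. The co-location requests earn $k$, and the agreement requests earn at least $\sum_s(1-2\eta_s)\ge k-1$.

*NO case.* Let $\rho_s=\rho_s(u)$ count all copies of the experts $(u,s,\cdot)$. Expectations are over a uniform site. The co-location requests earn at most
$$\frac2{k-1}\,\mathbb E\sum_{s<s'}\min(\rho_s,\rho_{s'})\le\frac k{k-1}\,\mathbb E\Big[\sum_s\rho_s-\max_s\rho_s\Big]. \tag{13}$$
To see the inequality, fix an index attaining the maximum. For pairs containing it, bound the minimum by the other entry. For all other pairs, bound it by the average.

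Let $L_{u,s}$ be the list of site $u$ in game $s$. Let $s^*$ be the largest index with $|L_{u,s^*}|>C_{s^*}$, if there is one. All earlier lists together have size at most $C_{s^*}/k$. Hence
$$\sum_s|L_{u,s}|\,\mathbb I(|L_{u,s}|>C_s)\le(1+1/k)\max_s\rho_s.$$
By (12), the agreement requests earn at most $(1+1/k)\,\mathbb E\max_s\rho_s+\frac1k\mathbb E\sum_s\rho_s+1$. Adding (13) and using $\mathbb E\sum_s\rho_s=k|\mathbf X|/M$ gives
$$G(\mathbf X)\le1+\Big(\frac{k^2}{k-1}+1\Big)\frac{|\mathbf X|}M.$$
Lemma 3 now gives a ratio of at most $(k+4)/(2k-1)$, which tends to $1/2$. ∎

### 4) Proof of part (b)

*Construction.* Fix $k\ge2$. Take one game with $\eta=k^{-7}$ and $|V|\ge k$. Identify $\Sigma$ with $\{0,\ldots,|\Sigma|-1\}$, and set $N=k|\Sigma|$ and $K=|\Sigma|+1$. Both $\Gamma$ and the set of servers are $\mathbb Z_N$.

The experts are a *hub* $o$ and the *leaves* $(u,l)$, one for each site and label. The *home* of leaf $((v,\nu),l)$ is server $\nu+l\bmod N$.

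Include the agreement requests, with a rational $A\in[\omega-1/k,\omega]$. In addition, take a draw of $k$ edges and an independent uniform map $h:\Sigma\to\{1,\ldots,k\}$. For each outcome, include the *hub request*
$$S=\{o\}\cup\{e_d:d\in\Sigma\},\qquad e_d=\big(u_{h(d)},\pi_{h(d)}^{-1}d\big),$$
with weight equal to the probability of the outcome. It has $A=0$, and $a_n=1$ exactly at the homes of the $e_d$. Let $M=N(|V|+1)$. The constants in the $O(\cdot)$ terms below are absolute.

*YES case.* Store the hub on every server. For each site, store the leaf of its label at that leaf's home. This uses $M$ copies. With probability at least $1-k\eta$, all drawn edges are satisfied. In that event, if $d$ is the label of $v'$, then $e_d$ shares its home with the hub. Hence
$$G\ge(1+A)(1-k\eta)=1+\omega-O(1/k).$$

*NO case.* Let $\rho$ be the mean number of leaf copies per site, so that $\rho\le(1+1/k)|\mathbf X|/M$. Put
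$$\rho_-=\mathbb E\big[|L_u|\,\mathbb I(|L_u|\le k^2)\big],\qquad\rho_+=\mathbb E\big[|L_u|\,\mathbb I(|L_u|>k^2)\big].$$
Then $\rho_-+\rho_+\le\rho$. By (12) with $C=k^2$, the agreement requests earn at most $\omega\rho_++(\rho+1)/k$.

We claim that a hub request earns at most
$$\mathbb I(\text{some }e_d\text{ is stored})+\#\{(d,d'):d\ne d',\ e_d\text{ is stored at the home of }e_{d'}\}. \tag{14}$$
If no $e_d$ is stored, the request earns nothing. Otherwise, for each home $n$, fix one $e_{d'}$ with that home and use $(|T_n|-1)^+\le|T_n\setminus\{e_{d'}\}|$. The hub is counted at most once, and every other counted expert gives a distinct pair $(d,d')$. This proves the claim.

To bound the second term of (14), condition on $h(d)=j$, on $u_j$ and on $\pi_j$, and fix a copy of $e_d$ on a server $n$. At most one other leaf of $u_j$ has home $n$, and its index $d'$ satisfies $h(d')=j$ with probability $1/k$. Each $e_{d'}$ with $h(d')\ne j$ has home $n$ with probability $1/N$. The copy is thus counted at most $1/k+|\Sigma|/N=2/k$ times in expectation. The expected total number of copies of the $e_d$ is $\rho$, so the second term has mean at most $2\rho/k$.

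We turn to the first term. Some list $L_{u_j}$ has size above $k^2$ with probability at most $\rho/k$. By (11), two lists of size at most $k^2$ have intersecting images $\pi_jL_{u_j}$ with probability at most $k^2\cdot k^4\eta=1/k$. If neither event occurs, then over the choice of $h$, some $e_d$ is stored with probability
$$1-(1-1/k)^{\sum_j|L_{u_j}|}.$$
Apply Jensen's inequality to the sum of the list sizes that are at most $k^2$. The first term then has mean at most
$$1-(1-1/k)^{k\rho_-}+\frac{\rho+1}k\le1-e^{-\rho_-}+O\Big(\frac{1+\rho}k\Big).$$

The tangent to $1-e^{-x}$ at $x=\omega$ gives $1-e^{-\rho_-}\le1-\omega-\omega^2+\omega\rho_-$. Adding the agreement requests, we obtain
$$G(\mathbf X)\le1-\omega-\omega^2+\omega\rho+O\Big(\frac{1+\rho}k\Big).$$
Lemma 3 now gives the ratio
$$\frac{1-\omega^2+O(1/k)}{1+\omega-O(1/k)}=1-\omega+O(1/k).$$
Taking $k$ large completes the proof. ∎

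## References

[1] Q. Chen, X. Chen, and K. Huang, "SlimCaching: Edge caching of mixture-of-experts for distributed inference," arXiv:2507.06567, 2025.

[2] W. Bai and J. Bilmes, "Greed is still good: Maximizing monotone submodular+supermodular functions," in *Proc. ICML*, 2018.

[3] S. Angelopoulos, L. Marchal, A. Obrecht, and B. Simon, "Cache management for mixture-of-experts LLMs," arXiv:2509.02408, 2025.

[4] Z. Huang, Q. Lou, and T. Xiao, "Mixture-of-experts serving," arXiv:2607.17880, 2026.

[5] X. Shi, Y. Sun, J. Du, Z. Chen, and Y. Lu, "Communication-aware placement and pruning for efficient mixture-of-experts inference," arXiv:2607.05116, 2026.

[6] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, 2013.

[7] L. Fleischer, M. X. Goemans, V. S. Mirrokni, and M. Sviridenko, "Tight approximation algorithms for maximum separable assignment problems," *Math. Oper. Res.*, 2011.

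[8] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields," *J. ACM*, 2002.

[9] M. Zhong, K. Shen, and J. Seiferas, "Correlation-aware object placement for multi-object operations," in *Proc. ICDCS*, 2008.

[10] I. Abraham, M. Babaioff, S. Dughmi, and T. Roughgarden, "Combinatorial auctions with restricted complements," in *Proc. ACM EC*, 2012.

[11] W. Ma, "Order-optimal correlated rounding for fulfilling multi-item e-commerce orders," arXiv:2207.04774, 2022.

[12] B. Brubach, N. Grammel, W. Ma, and A. Srinivasan, "Improved guarantees for offline stochastic matching via new ordered contention resolution schemes," in *Proc. NeurIPS*, 2021.

[13] C. MacRury, W. Ma, and N. Grammel, "On (random-order) online contention resolution schemes for the matching polytope of (bipartite) graphs," in *Proc. SODA*, 2023.

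[14] U. Feige, "A threshold of $\ln n$ for approximating set cover," *J. ACM*, 1998.

[15] E. D. Demaine, U. Feige, M. Hajiaghayi, and M. R. Salavatipour, "Combination can be hard: Approximability of the unique coverage problem," *SIAM J. Comput.*, 2008.

[16] P. Manurangsi, "Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph," in *Proc. STOC*, 2017.

[17] S. Khot, "On the power of unique 2-prover 1-round games," in *Proc. STOC*, 2002.

[18] OpenAI, "The Unique Games Theorem," preprint, github.com/openai/math, Sep. 2026.

[19] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.
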